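\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\Pn}{\widehat{\mathbb{P}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Three Test Vectors and One Projection:\\
A Short Proof that Stable Minima Cannot Overfit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
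\maketitle

\begin{abstract}
Qiao, Zhang, Singh, Soudry and Wang (2024) proved that a univariate two-layer ReLU
network that is stable for gradient descent has small weighted first-order total
variation, and that such a network, if it fits the data well enough, attains mean
squared error $\widetilde O(n^{-4/5})$ in the interior of the data. We give a short,
elementary proof of these results at full strength. The variation bound comes from
evaluating the Hessian at the mean gradient of the network and at its restrictions to
the two layers. The restrictions do not see the residuals, so step size $\eta$ bounds
the variation by $2/\eta-1$ for all labels and all widths. The error rate then follows
from one orthogonal projection and two Gaussian tail bounds. No covering numbers, Besov
spaces or chaining are needed. The argument also removes several hypotheses, and it
improves the accompanying generalization gap from $\widetilde O(n^{-2/5})$ to
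$\widetilde O(n^{-1/2})$.
\end{abstract}

\section{Introduction}

Why should a large step size keep a neural network from fitting noise? Gradient descent
with step size $\eta$ is linearly stable at a minimum only if the top eigenvalue of the
Hessian there is at most $2/\eta$ \citep{wu2018}, and approximately the same ceiling is
observed along the training trajectory \citep{cohen2021}. For univariate two-layer ReLU
networks with zero training loss, \citet{mulayoff2021} converted this ceiling into a
bound on a weighted total variation of the derivative of the network.
\citet{qiao2024} extended the bound to nonzero loss (their Theorem~4.1). From it they
derived a generalization gap bound (Theorem~4.3) and a nearly minimax regression rate
(Theorem~4.4).

Their proof meets two difficulties. First, nonzero residuals add an indefinite term to
the Hessian. They control it along an unknown eigenvector, using a net over directions
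and activation patterns together with a preliminary error estimate. Second, the
variation bound has to be turned into a rate. They do this with an entropy theorem for
Besov spaces \citep{nickl2007} and localized chaining
\citep[Chapter~13]{wainwright2019}. We show that both steps can be replaced by short
direct calculations.

\subsection{Summary of Contributions}

We reprove every theorem and corollary in the main results section of \citet{qiao2024}.
\begin{enumerate}[leftmargin=*]
\item We obtain the variation bound from one identity applied to three explicit vectors
(Theorem~\ref{thm:tv}, Corollary~\ref{cor:tv}). Its noise term has order $n^{-1/2}$ at
every width $k$, where the original has $\min\{1,\sqrt{k/n}\}$, up to logarithms. The
same calculation gives a bound that does not involve the loss or the noise at all.
\item We obtain the $\widetilde O(n^{-4/5})$ rate from a lemma of linear algebra
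(Theorem~\ref{thm:mse}). We need no bound on the parameters, no bound on the size of the
target, and no assumption on the fit outside the interval of interest.
\item The same lemma gives a generalization gap of $\widetilde O(n^{-1/2})$
(Theorem~\ref{thm:gap}).
\end{enumerate}

\noindent\textbf{Technical novelty.}
The main change is to test the \emph{full} Hessian on explicit vectors. The residual
term of the Hessian only couples the two layers, so it vanishes on a vector that moves
one layer. The variation is a sum of products with one factor from each layer, so it is
enough to control the layers separately. Stable networks therefore lie in a function
class that is fixed before the labels are drawn. The table lists what replaces each
part of the original proof.

\begin{center}\small
\begin{tabular}{@{}p{0.20\textwidth}p{0.41\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & \citet{qiao2024} & This paper\\
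\midrule
Hessian to variation & Top Gauss--Newton eigenvector, Lemma~4 of \citet{mulayoff2021},
and a bound on $\|\nabla_\theta^2f\|$ & One identity, Jensen's inequality and AM--GM\\[3pt]
Noise in the Hessian & $(2n+2)^k$ activation patterns and a net in $\R^{3k+1}$
& Maximum of $4n$ Gaussians (not needed for the rate)\\[3pt]
Size of the class & A preliminary error bound & Independent of the labels\\[3pt]
Variation to rate & Besov embedding, bracketing entropy, localized chaining
& One projection\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Disclaimers and limitations.}
As in the original, the statistical guarantees hold on an interior interval, and we do
not show that gradient descent reaches a solution with small loss. The projection
argument costs a factor $(\log n)^{1/5}$ in the regression rate, which the
$\widetilde O$ of the original statement allows. Theorems~\ref{thm:tv}
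and~\ref{thm:mse} are proved from first principles. Theorem~\ref{thm:gap} also uses
textbook facts about Rademacher averages, stated in Lemma~\ref{lem:rad}.

\subsection{Related Work and Sources of the Ideas}

\noindent\textbf{Minima stability in function space.}
The weight function, and the AM--GM step relating it to the mean gradient, are due to
\citet[Lemma~4]{mulayoff2021}. We repeat that step in \eqref{eq:amgm}. Later work treats
multivariate inputs \citep{nacson2023,liang2025,liang2026a}, logistic loss
\citep{qiao2025} and convolutional networks \citep{liang2026b}. The variation bound of
\citet[Theorem~3.2]{liang2025}, which \citet{liang2026a} also use, keeps a term
proportional to the square root of the training loss. We are not aware of an earlier
statement of the label-free bound \eqref{eq:free}.

\noindent\textbf{Hessians of ReLU networks.}
It is well known in second-order optimization that, for piecewise linear activations,
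the within-layer blocks of the Hessian contain no residual term \citep{botev2017}. The
Gram form of the Hessian at critical points of univariate networks appears in
\citet{sahs2020}. Our contribution is to apply this structure to the variation bound.

\noindent\textbf{Projection arguments in nonparametric regression.}
Entropy proofs of rates over bounded variation classes go back at least to
\citet{mammen1997}. The alternative used here is to project onto a small subspace and
take a union bound over what remains of the dictionary. It comes from the analysis of
the Lasso by \citet{dalalyan2017}. \citet[Section~3.2]{ortelli2021} applied it to
trend filtering on an equispaced grid, with blockwise polynomials and the same
logarithmic loss. Lemma~\ref{lem:proj} is a version of their argument for arbitrary
inputs.

\section{Notations and Problem Setup}

We write $\|\cdot\|$ for the Euclidean norm and $\phi(x)=\max\{x,0\}$. The notation
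$\widetilde O$ hides logarithmic factors, and $\delta\in(0,1)$ is a failure probability.

\noindent\textbf{Network and loss.}
The data are $(x_i,y_i)_{i=1}^n$ with $|x_i|\le x_{\max}$. Following \citet{qiao2024},
we take $x_{\max}\ge1$. Let $(X,Y)$ be a uniformly chosen data point, and let $\Pn$ and
$\En$ refer to this choice only. The network, its residual and its loss are
\[
f_\theta(x)=\beta+\sum_{j=1}^k a_j\phi(w_jx+b_j),\qquad
r=f_\theta(X)-Y,\qquad \cL(\theta)=\tfrac12\En[r^2].
\]
We group the parameters as $\theta=(a,u,\beta)$, where $u_j=(w_j,b_j)$.

\noindent\textbf{Stable solutions.}
We call $f_\theta$ a \emph{stable solution} for step size $\eta$ if $\cL$ is twice
differentiable at $\theta$ and $\lambda_{\max}(\nabla^2\cL(\theta))\le2/\eta$. It need
not be a minimum or a stationary point.

\noindent\textbf{Weighted variation.}
Put $Z=(X,1)$, so that $\|Z\|\le\sqrt2\,x_{\max}$. For $t\in\R$ and the events
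$A^\pm=\{\pm(X-t)>0\}$, let
\begin{equation}\label{eq:g}
\begin{split}
g^\pm(t)&=\Pn(A^\pm)^2\;\En\big[|X-t|\,\big|\,A^\pm\big]\,
\sqrt{1+\En[X\mid A^\pm]^2}\\
&=\En\big[\phi(\pm(X-t))\big]\cdot\big\|\En[Z\one_{A^\pm}]\big\|,
\end{split}
\end{equation}
with value $0$ if $A^\pm$ is empty. The first line is the usual definition, and the
second distributes the two factors of $\Pn(A^\pm)$. Set $g=\min\{g^+,g^-\}$. For a
continuous function $h$ whose weak second derivative is a finite measure, and an
interval $\cI\subset[-x_{\max},x_{\max}]$, the weighted and local first-order total
variations are
\[
\TV_g(h)=\int_{[-x_{\max},x_{\max}]}g\,d|h''|,\qquad \TV_\cI(h)=|h''|(\cI).
\]
We write $\ell$ for the length of $\cI$ and $N$ for the number of inputs in $\cI$.
Statements about averages over $\cI$ assume $N\ge1$.

\noindent\textbf{Regression with noisy labels.}
Here the inputs are fixed and $y_i=f_0(x_i)+\epsilon_i$, with independent
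$\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The average of
$(f(x_i)-f_0(x_i))^2$ over all inputs is $\MSE(f)$, and its average over the inputs in
$\cI$ is $\MSE_\cI(f)$. We say that $f$ is \emph{optimized over $\cI$} if
\begin{equation}\label{eq:opt}
\sum_{x_i\in\cI}(f(x_i)-y_i)^2\le\sum_{x_i\in\cI}(f_0(x_i)-y_i)^2 .
\end{equation}

\noindent\textbf{Statistical learning.}
Here the data are i.i.d.\ from a distribution on $[-x_{\max},x_{\max}]\times[-D,D]$.
With $(x,y)$ a fresh sample, the generalization gap on $\cI$ is
\[
\Gen_\cI(f)=\Big|\E\big[(f(x)-y)^2\,\big|\,x\in\cI\big]
-\frac1N\sum_{x_i\in\cI}(f(x_i)-y_i)^2\Big|.
\]

\section{Main Results}

We state each result with explicit constants and then check that it contains the
corresponding result of \citet{qiao2024}. Each high-probability event is uniform over
all widths and all networks that satisfy the hypotheses.

\subsection{Flat Solutions Have Small Variation, Whatever the Labels}

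\begin{theorem}\label{thm:tv}
Let $\cL$ be twice differentiable at $\theta$, and write $f=f_\theta$ and
$\lambda=\lambda_{\max}(\nabla^2\cL(\theta))$. Then
\begin{align}
\TV_g(f)&\le\lambda-1,\label{eq:free}\\
\TV_g(f)&\le\frac{\lambda-1}2+x_{\max}\sqrt{\cL(\theta)}.\label{eq:loss}
\end{align}
If $\nabla\cL(\theta)=0$, the last term of \eqref{eq:loss} can be deleted. In the
regression setting, with probability at least $1-\delta$, every such $\theta$ also
satisfies
\begin{equation}\label{eq:noise}
\TV_g(f)\le\frac{\lambda-1}2+\sigma x_{\max}\sqrt{\frac{\log(8n/\delta)}{n}}
+x_{\max}\sqrt{\frac{\MSE(f)}2}.
\end{equation}
For a stable solution, all of these hold with $2/\eta$ in place of $\lambda$.
\end{theorem}

Theorem~4.1 of \citet{qiao2024} consists of \eqref{eq:loss} with $\sqrt{2\cL(\theta)}$
in place of $\sqrt{\cL(\theta)}$, and of \eqref{eq:noise} with its last two terms
enlarged to $\widetilde O(\sigma x_{\max}\min\{1,\sqrt{k/n}\})+x_{\max}\sqrt{\MSE(f)}$.
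Their Corollary~4.2 is contained in the next statement.

\begin{corollary}\label{cor:tv}
In the regression setting, with probability at least $1-\delta$, every stable solution
$f$ that is optimized over $[-x_{\max},x_{\max}]$ satisfies
\[
\TV_g(f)\le\frac1\eta-\frac12+\sigma x_{\max}\sqrt{1+\frac{2\log(1/\delta)}n}.
\]
\end{corollary}

Both are proved in Appendix~\ref{app:tv}. The remaining results use only
\eqref{eq:free}. It shows that stable solutions exist only for $\eta\le2$, which we
assume from now on, and that
\begin{equation}\label{eq:local}
f\text{ stable and }g\ge c>0\text{ on }\cI
\quad\Longrightarrow\quad \TV_\cI(f)\le V_\eta:=\frac{2/\eta-1}{c}.
\end{equation}

\subsection{Optimized Stable Solutions Attain the Near-Optimal Rate}

\begin{theorem}\label{thm:mse}
In the regression setting, fix an interval $\cI$ on which $g\ge c>0$, and suppose that
$V=V_\eta+\TV_\cI(f_0)$ is finite. With probability at least $1-\delta$, every stable
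solution $f$ that is optimized over $\cI$ satisfies
\[
\MSE_\cI(f)\le36\Big(\frac{\sigma^2}N\Big)^{4/5}(\ell V)^{2/5}
\Big(2\log\frac{4N}\delta\Big)^{1/5}
+\frac{\sigma^2}N\Big(36+16\log\frac2\delta\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mse}. Theorem~4.4 of \citet{qiao2024} treats $c$ as a
constant and assumes that $f_0$ has variation $\widetilde O(1/\eta+\sigma x_{\max})$.
In that case $\ell V=\widetilde O(x_{\max}/\eta+\sigma x_{\max}^2)$. Also
$\sigma^2/N\le(\sigma^2/N)^{4/5}(\sigma x_{\max}^2)^{2/5}$, since $N,x_{\max}\ge1$. So
Theorem~\ref{thm:mse} gives their conclusion,
\[
\MSE_\cI(f)=\widetilde O\bigg(\Big(\frac{\sigma^2}N\Big)^{4/5}
\Big(\frac{x_{\max}}\eta+\sigma x_{\max}^2\Big)^{2/5}\bigg).
\]
They additionally assume bounds on $\|\theta\|_\infty$ and $\|f_0\|_\infty$, and that
$f$ is optimized over the whole dataset. None of these is used here.

\subsection{Bounded Stable Solutions Do Not Overfit}

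\begin{theorem}\label{thm:gap}
In the statistical learning setting, fix $\cI$ and $c>0$ such that $g\ge c$ on $\cI$
with probability at least $1-\delta/2$. With probability at least $1-\delta$, every
stable solution $f$ with $|f|\le D$ on $\cI$ satisfies
\[
\Gen_\cI(f)\le\frac{D^2}{\sqrt N}\bigg[24
+24\Big(\frac{\ell V_\eta\sqrt{2\log(2N)}}{D}\Big)^{1/4}
+3\sqrt{\log\frac4\delta}\bigg].
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. To compare with Theorem~4.3 of
\citet{qiao2024}, put $U=x_{\max}(1/\eta-1/2+2x_{\max}D)/D$. Their bound reads
$\widetilde O(D^2(U/N^2)^{1/5})$. Since $U\ge2$ and $\ell V_\eta/D\le4U/c$, ours is
$\widetilde O(D^2(U/N^2)^{1/4})$. The gap never exceeds $4D^2$, and
$\min\{1,z^{1/4}\}\le z^{1/5}$ for $z\ge0$. Hence our bound implies theirs in every
parameter range.

\section{Proof Overview}

\noindent\textbf{Proof overview of Theorem~\ref{thm:tv}.}
Write the mean gradient $\En[\nabla_\theta f_\theta(X)]$ as $(p,q,1)$, in the
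coordinates $(a,u,\beta)$. The two factors in \eqref{eq:g} are, up to scaling, $|p_j|$
and $\|q_j\|$, so $2\TV_g(f)\le\|p\|^2+\|q\|^2$. Testing the Hessian on $(p,0,1)$ and
$(0,q,1)$ bounds each summand by $\lambda-1$. Testing it on $(p,q,1)$ saves a factor of
two, at the price of a residual average over the active set of a single neuron. There
are at most $2n$ nonempty active sets, however wide the network is.

\noindent\textbf{Proof overview of Theorems~\ref{thm:mse} and~\ref{thm:gap}.}
Divide the inputs into $O(m)$ short blocks with few points each, and project onto the
vectors that are affine on each block. Noise in this subspace contributes
$O(\sigma^2m/N)$ to the error. A function of variation $V$ is affine plus a mixture of
hinges of total mass at most $V$, and a hinge bends in only one block. So the part
outside the subspace contributes $\widetilde O(\sigma\ell Vm^{-3/2}N^{-1/2})$. Balancing
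the two terms gives $m\approx N^{1/5}$. For the generalization gap, we use the same
decomposition with random signs in place of Gaussian noise.

\section{Conclusion}

The generalization of stable univariate ReLU networks follows from two elementary facts:
the network is locally affine in each layer, and a hinge is affine on all blocks but
one. The first bounds the variation independently of the labels. The second turns that
bound into statistical rates. Conditions under which gradient descent actually reaches
a solution satisfying \eqref{eq:opt} remain a separate question.

\appendix

\section{Proof for the Variation Bound (Theorem~\ref{thm:tv})}\label{app:tv}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Delete the neurons with $a_j=0$. This preserves $f$ and stationarity, and it replaces
the Hessian by a principal submatrix, so $\lambda$ does not increase. The remaining
neurons have $u_j\cdot Z\ne0$ at every data point (Lemma~\ref{lem:diff}). Put
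$Z_j=Z\one\{u_j\cdot Z>0\}$. These vectors do not change when $\theta$ is slightly
perturbed, and $f_\theta(X)=\beta+\sum_ja_j\,u_j\cdot Z_j$. Differentiating the loss
twice in a direction $v=(\dot a,\dot u,\dot\beta)$ therefore gives
\begin{equation}\label{eq:hess}
\lambda\|v\|^2\ \ge\ v^\top\nabla^2\cL(\theta)\,v
=\En\big[(v\cdot\nabla_\theta f_\theta(X))^2\big]
+2\sum_j\dot a_j\,\dot u_j\cdot\En[rZ_j].
\end{equation}

\emph{The mean gradient bounds the variation.}
We have $\En[\nabla_\theta f_\theta(X)]=(p,q,1)$, where $p_j=\En[\phi(w_jX+b_j)]$ and
$q_j=a_j\En[Z_j]$. A neuron with $w_j=0$ is constant. Any other neuron contributes to
$f''$ a point mass $a_j|w_j|$ at $t_j=-b_j/w_j$. By \eqref{eq:g} it satisfies
$|p_j|\,\|q_j\|=|a_jw_j|\,g^\pm(t_j)$, where $\pm$ is the sign of $w_j$. Hence
\begin{equation}\label{eq:amgm}
2\,\TV_g(f)\le2\sum_j|p_j|\,\|q_j\|\le\|p\|^2+\|q\|^2 .
\end{equation}

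\emph{Three test vectors.}
Let $v$ be $(p,0,1)$, $(0,q,1)$ or $(p,q,1)$. In each case
$\En[v\cdot\nabla_\theta f_\theta(X)]=\|v\|^2$, so the first term on the right of
\eqref{eq:hess} is at least $\|v\|^4$ by Jensen's inequality. The second term is zero
in the first two cases. In the third it is at least $-R\|v\|^2$ by AM--GM, where
$R=\max_j\|\En[rZ_j]\|$ (and $R=0$ if no neuron remains). Dividing by $\|v\|^2$ gives
\[
1+\|p\|^2\le\lambda,\qquad 1+\|q\|^2\le\lambda,\qquad
1+\|p\|^2+\|q\|^2\le\lambda+R .
\]
Combined with \eqref{eq:amgm}, the first two inequalities prove \eqref{eq:free}, and
the third gives
\begin{equation}\label{eq:R}
\TV_g(f)\le\frac{\lambda-1}2+\frac R2 .
\end{equation}

\emph{Bounds on $R$.}
We have $R\le\sqrt2\,x_{\max}\En|r|\le2x_{\max}\sqrt{\cL(\theta)}$, which proves
\eqref{eq:loss}. Since $\nabla_{u_j}\cL=a_j\En[rZ_j]$ and $a_j\neq0$, we have $R=0$ at
a stationary point.

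In the regression setting, let $A_j$ be the set of indices at which neuron $j$ is
active. Splitting the $i$th residual as $(f-f_0)(x_i)-\epsilon_i$ gives
\[
\|\En[rZ_j]\|\le\sqrt2\,x_{\max}\sqrt{\MSE(f)}
+\Big\|\frac1n\sum_{i\in A_j}\epsilon_i\,(x_i,1)\Big\| .
\]
A nonempty $A_j$ is an initial or final segment of the sorted inputs, so it belongs to
a fixed list of at most $2n$ sets. Over this list, the coordinates of the last vector
are at most $4n$ centered Gaussians, each of variance at most $\sigma^2x_{\max}^2/n$.
By Lemma~\ref{lem:gauss}(i), with probability at least $1-\delta$ the last norm is at
most $2\sigma x_{\max}\sqrt{\log(8n/\delta)/n}$ for the entire list. Now \eqref{eq:R}
gives \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
By \eqref{eq:opt} and Lemma~\ref{lem:gauss}(ii), with probability at least $1-\delta$ we
have $\cL(\theta)\le\|\epsilon\|^2/(2n)\le\sigma^2(1+2\log(1/\delta)/n)$. Substitute
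this into \eqref{eq:loss}.
\end{proof}

\section{Proof for the MSE Bound (Theorem~\ref{thm:mse})}\label{app:mse}

Relabel the inputs in $\cI$ as $x_1\le\dots\le x_N$, with ties allowed. Inside norms
and inner products, a function $h$ stands for the vector $(h(x_i))_{i=1}^N$.

\begin{lemma}\label{lem:proj}
For each integer $m\ge1$ there are an orthogonal projection $\Pi$ on $\R^N$ of rank at
most $4m$ and vectors $\psi_1,\dots,\psi_N$ of norm at most $\ell\sqrt N\,m^{-3/2}$,
depending only on $m$, $\cI$ and the inputs, such that
\[
\ip\xi h\le\|\Pi\xi\|\,\|h\|+\TV_\cI(h)\max_{i\le N}|\ip\xi{\psi_i}|
\]
for all $\xi\in\R^N$ and all $h$ with $\TV_\cI(h)<\infty$.
\end{lemma}

\begin{proof}
Partition $\cI$ into $m$ intervals of equal length and cut the list $x_1,\dots,x_N$
accordingly. Cut it also after every index that is a multiple of $\lceil N/m\rceil$.
This produces at most $2m$ consecutive blocks, each with diameter at most $\ell/m$ and
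at most $\lceil N/m\rceil$ points. Let $W$ be the space of vectors that are affine in
$x_i$ on each block separately, and let $\Pi$ be the orthogonal projection onto $W$.
Its rank is at most $4m$.

The hinge vector $\varphi_t=(\phi(x_i-t))_{i\le N}$ is affine on a block unless $t$ lies
strictly between the first and last input of that block. At most one block is
exceptional in this way. Setting $\varphi_t$ to zero there produces a vector in $W$.
The first entry in that block is already zero, so this changes at most $N/m$ entries,
each by at most $\ell/m$. Thus
\[
\|(I-\Pi)\varphi_t\|\le\frac\ell m\sqrt{\frac Nm},
\]
and we set $\psi_i=(I-\Pi)\varphi_{x_i}$.

On $[x_1,x_N]$, the function $h$ differs from $\int_{(x_1,x_N)}\phi(x-t)\,h''(dt)$ by an
affine function, which $I-\Pi$ annihilates. Therefore
\[
\ip\xi h=\ip{\Pi\xi}h+\int_{(x_1,x_N)}\ip\xi{(I-\Pi)\varphi_t}\,h''(dt).
\]
The first term is at most $\|\Pi\xi\|\,\|h\|$. The integrand is continuous in $t$ and
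affine between consecutive inputs, so its absolute value is at most
$\max_i|\ip\xi{\psi_i}|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Set
\[
\tau=\sqrt{2\log(4N/\delta)},\qquad
s=\big(\tau\ell V\sqrt N/\sigma\big)^{2/5},\qquad m=\lfloor s\rfloor+1,
\]
and take $\Pi$ and $\psi_i$ from Lemma~\ref{lem:proj}. They do not depend on the noise
vector $\epsilon\in\R^N$. Apply both parts of Lemma~\ref{lem:gauss} with failure
probability $\delta/2$. With probability at least $1-\delta$,
\[
V\max_i|\ip\epsilon{\psi_i}|\le\sigma\tau\ell V\sqrt N\,m^{-3/2}\le\sigma^2m,
\qquad \|\Pi\epsilon\|^2\le\sigma^2\big(8m+4\log(2/\delta)\big).
\]
On this event, let $f$ be any stable solution optimized over $\cI$, and put $h=f-f_0$.
Then $\TV_\cI(h)\le V$ by \eqref{eq:local}, and \eqref{eq:opt} says that
$\|h-\epsilon\|^2\le\|\epsilon\|^2$. Expanding the square and applying
Lemma~\ref{lem:proj} gives
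\[
\|h\|^2\le2\ip\epsilon h\le2\|\Pi\epsilon\|\,\|h\|+2\sigma^2m
\le\tfrac12\|h\|^2+2\|\Pi\epsilon\|^2+2\sigma^2m .
\]
Hence $\|h\|^2\le\sigma^2(36m+16\log(2/\delta))$. Divide by $N$ and use $m\le s+1$.
\end{proof}

\section{Proof for the Generalization Gap (Theorem~\ref{thm:gap})}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\cH$ be the class of continuous $h:\cI\to[-D,D]$ with $\TV_\cI(h)\le V_\eta$. This
class does not depend on the data. By \eqref{eq:local}, with probability at least
$1-\delta/2$ it contains the restriction to $\cI$ of every solution in the theorem. It
remains to bound $\sup_{h\in\cH}\Gen_\cI(h)$ with failure probability $\delta/2$.

Condition on which indices have $x_i\in\cI$. The corresponding $N$ pairs are i.i.d.\
from the distribution conditioned on $x\in\cI$. Put $\kappa=\sqrt{2\log(2N)}$ and
$m=\lfloor(\kappa\ell V_\eta/D)^{1/2}\rfloor+1$, and let $\xi$ be uniform on
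$\{\pm1\}^N$. For any inputs, the projection in Lemma~\ref{lem:proj} satisfies
$\E_\xi\|\Pi\xi\|^2=\operatorname{tr}\Pi\le4m$, and each $h\in\cH$ has
$\|h\|\le D\sqrt N$. Lemmas~\ref{lem:proj} and~\ref{lem:rad}(i) then give
\[
\E_\xi\sup_{h\in\cH}\frac{\ip\xi h}N
\le\frac{2D\sqrt m+\kappa\ell V_\eta\,m^{-3/2}}{\sqrt N}\le3D\sqrt{\frac mN}.
\]
By Lemma~\ref{lem:rad}(ii), with probability at least $1-\delta/2$,
\[
\sup_{h\in\cH}\Gen_\cI(h)\le24D^2\sqrt{\frac mN}+3D^2\sqrt{\frac{\log(4/\delta)}N}.
\]
Finally, $\sqrt m\le1+(\kappa\ell V_\eta/D)^{1/4}$.
\end{proof}

\section{Technical Lemmas}

\citet{qiao2024} interpret twice differentiability to mean that no knot lies on an
input. The first lemma shows that the literal hypothesis gives all we need.

\begin{lemma}\label{lem:diff}
If $\cL$ is twice differentiable at $\theta$ and $a_j\ne0$, then $w_jx_i+b_j\ne0$ for
all $i$.
\end{lemma}

\begin{proof}
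Suppose that $w_jx_i+b_j=0$ for exactly $M$ indices $i$. After $b_j$ is shifted by a
small $s$, the loss equals $Q(s)+C\phi(s)+\frac{Ma_j^2}{2n}\phi(s)^2$, for a polynomial
$Q$ and a constant $C$. A first derivative at $s=0$ forces $C=0$, and a second
derivative then forces $M=0$.
\end{proof}

\begin{lemma}[Gaussian tails]\label{lem:gauss}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $G_1,\dots,G_M$ are centered Gaussians of variance at most $\nu^2$, then
$\max_i|G_i|\le\nu\sqrt{2\log(2M/\delta)}$.
\item If $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\Pi$ is a fixed orthogonal projection
of rank at most $d$, then $\|\Pi\epsilon\|^2\le\sigma^2(2d+4\log(1/\delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum the bounds $\mathbb P(|G_i|>\nu t)\le2e^{-t^2/2}$. For (ii), apply Markov's
inequality using $\E\exp(\|\Pi\epsilon\|^2/(4\sigma^2))\le2^{d/2}\le e^{d/2}$.
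\end{proof}

The last lemma is standard, and is used only for Theorem~\ref{thm:gap}. Part (i) is
Massart's finite class lemma. Part (ii) is the Rademacher generalization bound, applied
in both directions, together with the contraction lemma: here the square loss lies in
$[0,4D^2]$ and is $4D$-Lipschitz in the prediction.

\begin{lemma}[{\citealp[Theorems~3.3 and~3.7, Lemma~5.7]{mohri2018}}]\label{lem:rad}
Let $\xi$ be uniform on $\{\pm1\}^N$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For fixed $\psi_1,\dots,\psi_N\in\R^N$, we have
$\E\max_i|\ip\xi{\psi_i}|\le\sqrt{2\log(2N)}\,\max_i\|\psi_i\|$.
\item Let $(x_i,y_i)_{i\le N}$ be i.i.d.\ copies of $(x,y)$, independent of $\xi$, with
$|y|\le D$. Let $\cH$ be a fixed class of measurable $[-D,D]$-valued functions that is
separable in the supremum norm. With probability at least $1-\delta$,
\[
\sup_{h\in\cH}\Big|\E(h(x)-y)^2-\frac1N\sum_{i=1}^N(h(x_i)-y_i)^2\Big|
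\le8D\;\E\sup_{h\in\cH}\frac{\ip\xi h}N+4D^2\sqrt{\frac{\log(2/\delta)}{2N}} .
\]
\end{enumerate}
\end{lemma}

\end{document}
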